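# Greedy Overfits: Sample Lower Bounds for Stochastic Coverage Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A submodular objective given as an expectation can be maximized by running GREEDY on an average of samples, or by stochastic gradient ascent on a continuous relaxation. For coverage functions, Karimi, Lucic, Hassani and Krause proved a dimension-free sample bound for the second method and a bound of order $k\log n$ for the first. We show that this difference is real. There are coverage instances on which gradient ascent needs a constant number of samples, while GREEDY obtains an arbitrarily small fraction of the optimum from $(\log k)^{\omega(1)}$ samples. Exact maximization of the sample average, or of its concave relaxation, can fail as badly. For bounded gradients, we show that the number of samples GREEDY needs is, up to constants, the message length of the best constant-query locally decodable codes. It becomes linear in $k$ for general submodular functions. Without a gradient bound, the known $k\log n/\varepsilon^2$ estimate is tight.

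## 1 Introduction

Many submodular objectives, such as the expected reach of a seed set in a network, are available only through samples. The usual practice is to draw a batch, average it, and hand the average to GREEDY.

Karimi, Lucic, Hassani and Krause [12] proposed an alternative for weighted coverage functions: stochastic gradient ascent on a concave relaxation, followed by rounding. It reaches $(1-1/e)\mathrm{OPT}-\varepsilon$ with $O(B^2\rho^2/\varepsilon^2)$ samples, where $B$ is the radius of the feasible region and $\rho$ bounds the gradients. For GREEDY, choosing $k$ out of $n$ elements, they obtained $O(k\log n/\varepsilon^2)$ from a union bound, which they regarded as too pessimistic for their experiments.

This compares two upper bounds. It leaves open whether GREEDY also enjoys a dimension-free guarantee, in which case the continuous method would have no statistical advantage. We show that it does not.

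**Our contributions.** We prove (i) that with $B\rho=O(1)$, GREEDY needs superpolylogarithmically many samples to reach *any* constant ratio on coverage functions, (ii) that the same holds for exact maximization of the sample average or of its concave relaxation, (iii) that determining the sample complexity of GREEDY in this regime is equivalent to determining the optimal length of locally decodable codes, (iv) that the separation becomes polynomial for large ground sets and for general submodular functions, and (v) that the union bound of [12] cannot be improved in general. The table lists the separations for constant accuracy.

| Sampled functions | Gradient methods | GREEDY |
|---|---|---|
| Coverage, $B\rho=O(1)$ | $O(1)$ | $(\log k)^{\omega(1)}$ (Theorems 4 and 7) |
| Coverage, singleton values $O(1/k)$, $\log n\le k^\eta$ | $O(k^\eta)$ | $\Omega(k)$ (Theorem 8a) |
| Submodular, $B\rho=O(1)$ | $O(1)$ | $\Theta(k)$ (Theorem 8b) |

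## 2 Background and problem formulation

Let $V$ be a set of $n$ *elements*. A *weighted coverage function* (WCF) is specified by *items* $u$, each with a weight $w(u)\ge0$ and a set $P_u\subseteq V$ of elements that cover it. The function and its concave relaxation are
$$f(S)=\sum_u w(u)\,\mathbb I[P_u\cap S\neq\emptyset],\qquad \bar F(x)=\sum_u w(u)\min\Big\{1,\sum_{i\in P_u}x_i\Big\}.$$
They agree on $\{0,1\}^V$. The *gain* of $i$ at $S$ is $f(S\cup\{i\})-f(S)$.

**Problem formulation.** An *instance* is a budget $k$ and a distribution over monotone submodular functions $f_\gamma$ with $f_\gamma(\emptyset)=0$. It is a *coverage instance* if every $f_\gamma$ is a WCF. Put $f=\mathbb E f_\gamma$ and $\mathrm{OPT}=\max_{|S|\le k}f(S)$, and let $\hat f$ be the average of $s\ge1$ independent samples. GREEDY makes $k$ steps, each adding an element of largest gain for $\hat f$. Unless stated otherwise, our results hold however ties are broken.

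Set
$$B=\sqrt k,\qquad \rho^2=\sup_\gamma\sum_{i\in V}f_\gamma(\{i\})^2 .$$
At every point, $\bar F_\gamma$ has a supergradient whose $i$-th coordinate lies in $[0,f_\gamma(\{i\})]$. Thus [12, Theorem 2] applies with this $\rho$, using one fresh sample per iteration. We often use the following observation:
$$n\le bk\ \text{ and }\ f_\gamma(\{i\})\le a/k\ \text{ for all }\gamma,i\quad\Longrightarrow\quad B^2\rho^2\le a^2b.\tag{1}$$

A map $z\mapsto C_z$ from $\{0,1\}^m$ to $\{0,1\}^N$ is a *$q$-LDC* (locally decodable code) if every $j\in[m]$ has a randomized decoder with the following property. Given any word within distance $N/q$ of $C_z$, it reads at most $q$ bits non-adaptively and outputs $z_j$ with probability at least $1/2+1/q$. Let $M_q(N)$ be the largest message length of a $q$-LDC of length at most $N$.

**Further related work.** In stochastic convex optimization, empirical risk minimization [9, 6] and full-batch gradient descent [1, 20] can need far more samples than SGD. We borrow two ideas from that literature: hiding many codewords, one of which fits the sample by accident [9], and making the algorithm record the sample in its own state [20]. Those constructions take maxima over exponentially many directions, an operation that does not preserve coverage or submodularity.

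Briët, Dvir and Gopi [5] showed that uniform convergence fails for "smooth" functions on the cube exactly when good LDCs exist. Our upper bound for coverage rests on their theorem. Failure of uniform convergence, however, does not by itself imply that GREEDY finds a misleading set.

Kehne [14] proved that maximum coverage needs $\Omega(k\log n/\varepsilon^2)$ samples for the harder target $\mathrm{OPT}-\varepsilon$, on instances with large gradients. The lower bounds of [3, 11] concern restricted or corrupted access to the objective, whereas here every sampled function is known completely. We know of no earlier sample separation between GREEDY and gradient ascent.

## 3 Lower Bounds for the Sample Average Approach

We first isolate a structure that misleads GREEDY, and then realize it with coverage functions. Proofs not given here are in the appendix.

**Traps.** Let $g\ge2$ be an integer and $m\le N$. Suppose each $z\in\{0,1\}^m$ has a word $C_z:[N]\to\Sigma$, with graph $S_z=\{(v,C_z(v)):v\in[N]\}$. Monotone submodular functions $h_1,\dots,h_m$ on $[N]\times\Sigma$ with $h_j(\emptyset)=0$ form a *$g$-trap* if:

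- **(T1)** every singleton has value at most $1/N$;
- **(T2)** if $z_j=0$, then $h_j(S_z)-h_j(S_z\setminus\{i\})\ge(1-\frac1{4g})/N$ for all $i\in S_z$;
- **(T3)** if $z_j=1$, then $h_j(S_z)\le1/g$.

If the zeros of $z$ are exactly the sampled indices, then $S_z$ is almost perfect on the sample and almost worthless elsewhere. GREEDY can be led to this set.

**Lemma 1.** *Every $g$-trap yields an instance with $k=m+(g+1)N$, $n\le|\Sigma|k$, $B^2\rho^2\le144|\Sigma|$ and $\mathrm{OPT}\ge3/4$. On every sample of size $s\le m/g$, GREEDY returns a set of value at most $(16/g)\mathrm{OPT}$. If the $h_j$ are WCFs, this is a coverage instance.*

**Codes with a quadratic local view.** For coverage functions, (T2) says that $S_z$ is an almost disjoint cover. We obtain such covers from a code whose local views are lines or parabolas, depending on one message bit.

**Lemma 2.** *For every odd prime $p$ there is $\alpha>0$ such that the following exist for infinitely many $m$:*

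- *a set $X$ with $|X|\ge m$ and $\log\log|X|=O((\log m)^{1-\alpha})$;*
- *words $c_z:X\to\mathbb F_p$ for $z\in\{0,1\}^m$;*
- *maps $\chi_j:X\to\mathbb F_p^*$ and permutations $\pi_{j,t}$ of $X$, for $j\in[m]$ and $t\in\mathbb F_p^*$.*

*For all $z$, $j$ and $\xi\in X$, the function $t\mapsto c_z(\pi_{j,t}\xi)-z_j\chi_j(\xi)t^2$ is affine on $\mathbb F_p^*$.*

This is a matching vector code in the tradition of [10, 8, 7]. The additional requirement is that the exponents of $t$ be only $0$ or $1$ modulo $p-1$, although $p-1$ may have many prime factors.

**Traps from coverage functions.** Two distinct lines meet at most once, while only about half of all lines meet a given parabola. The second fact also underlies small Kakeya sets [18]. Taking products amplifies the gap.

**Lemma 3.** *For every $g$ there are $\Sigma$ and $\alpha>0$ such that, for infinitely many $m$, there is a $g$-trap of WCFs with $\log\log N=O((\log m)^{1-\alpha})$.*

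*Proof.* Choose $D$ with $(3/4)^D\le1/g$ and a prime $p\ge4gD$. Take the positions to be $(\mathbb F_p^*\times X)^D$, so that $N=((p-1)|X|)^D$. Let $\Sigma=\mathbb F_p^D$ and
$$C_z\big((t_a,\xi_a)_{a\le D}\big)=(c_z(\xi_a))_{a\le D}.\tag{2}$$
The function $h_j$ has one item for every $\xi\in X^D$ and every tuple $\ell$ of $D$ affine functions on $\mathbb F_p$. Its weight is $1/(Np^D)$, and it is covered by
$$P_{\xi,\ell}=\Big\{\big((t_a,\pi_{j,t_a}\xi_a)_a,\ (\ell_a(t_a))_a\big):t\in(\mathbb F_p^*)^D\Big\}.$$
The total weight is $(p/(p-1))^D$. Each element lies in exactly $p^D$ of these sets, one for each choice of slopes, which gives (T1). Moreover,
$$|P_{\xi,\ell}\cap S_z|=\prod_{a\le D}\big|\{t\in\mathbb F_p^*:c_z(\pi_{j,t}\xi_a)=\ell_a(t)\}\big|.$$

Let $z_j=0$, so that each view $t\mapsto c_z(\pi_{j,t}\xi_a)$ is affine. Among the $p^D$ items covered by a given element of $S_z$, there are $(p-1)^D$ in which every $\ell_a$ differs in slope from its view. No other element of $S_z$ covers these. Since $(1-1/p)^D\ge1-1/(4g)$, (T2) follows.

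Let $z_j=1$. For uniform $\ell_a$, the view minus $\ell_a$ is a uniform quadratic with a prescribed nonzero leading coefficient. Its discriminant is uniform, so it has a root with probability $(p+1)/(2p)$. Hence $h_j(S_z)\le\big(\frac{p+1}{2(p-1)}\big)^D\le(3/4)^D$, which gives (T3). ∎

Apply Lemma 1 to this trap with $g\ge16/\delta$. Then $(\log\log k)^{1+\alpha}=O((\log m)^{1-\alpha^2})$, which is less than $\log(m/g)$ for large $m$. This proves our main theorem.

**Theorem 4.** *For every $\delta>0$ there are $K,\alpha>0$ such that, for infinitely many $k$, some coverage instance with $n\le Kk$, $B^2\rho^2\le K$ and $\mathrm{OPT}\ge3/4$ has the following property. On every sample of size*
$$s\le\exp\big((\log\log k)^{1+\alpha}\big),$$
*GREEDY returns a set $S$ with $f(S)\le\delta\cdot\mathrm{OPT}$.*

On the same instances, the algorithm of [12] reaches $(1-1/e)\mathrm{OPT}-\varepsilon$ with $O(K/\varepsilon^2)$ samples, whatever the value of $k$.

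**Exact maximization.** Optimizing the sample average more accurately is no remedy.

**Theorem 5.** *Theorem 4 also holds with the output of GREEDY replaced by the maximizer of $\hat f$ over $|S|\le k$. This maximizer is unique, and its indicator vector is the unique maximizer of the concave relaxation of $\hat f$ over $\{x\in[0,1]^V:\sum_ix_i\le k\}$.*

Thus the algorithm of [12] can itself lose its guarantee if it is run to convergence on a fixed batch.

**Arbitrary codes.** To push GREEDY below $1-1/e$, any locally decodable code suffices. Say that words $C_z:[N]\to\Sigma$ have a *$(q,\beta)$-parity decoder* if for each $j$ there is a distribution $\mathcal D_j$ over tuples $(y_a,\phi_a)_{a\le q}$, with each $y_a$ uniform on $[N]$ and $\phi_a:\Sigma\to\mathbb F_2$, such that
$$\mathbb E\,(-1)^{z_j+\sum_a\phi_a(C_z(y_a))}\ge\beta\qquad\text{for all }z\in\{0,1\}^m.$$

**Lemma 6.** *For all $q\ge2$ and $\beta\in(0,1]$ there are $c,\varepsilon>0$ with the following property. Every code with a $(q,\beta)$-parity decoder, $m\le N$ and $N$ sufficiently large yields a coverage instance with $k=2qN$, $n\le2|\Sigma|k$ and singleton values at most $2/k$. Whenever $s\le cm$, the output of GREEDY satisfies*
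$$\mathbb Ef(S)<(1-1/e)\mathrm{OPT}-\varepsilon.\tag{3}$$

**Theorem 7.**

*(a) For every $q\ge2$ there are $c,\varepsilon>0$ such that every $q$-LDC with message length $m$ and sufficiently large length $N$ yields a coverage instance with $k=2qN$ and $B^2\rho^2\le16$ on which (3) holds for all $s\le cm$.*

*(b) For all $K,\varepsilon>0$ there are $q,C$ such that, on every coverage instance with $B^2\rho^2\le K$, GREEDY satisfies $\mathbb Ef(S)\ge(1-1/e)\mathrm{OPT}-\varepsilon$ whenever $s\ge C(1+M_q(Ck))$.*

**Remark.** Since $M_q(N)=O(N^{1-1/q})$ [13], part (b) improves the bound $k\log n$ to $k^{1-\Omega(1)}$ for bounded gradients and constant accuracy. With Efremenko's codes [8], part (a) gives the lower bound $\exp(\Omega((\log\log k)^2/\log\log\log k))$. A recent preprint [22] reports codes of length $2^{2^{O((\log\log m)^2)}}$. Binary constant-query codes of that length raise the lower bound to $\exp\exp(\Omega(\sqrt{\log\log k}))$. We do not determine the exact growth rate, which by Theorem 7 is the open problem of the optimal length of such codes.

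**Linear lower bounds.** In two neighbouring regimes we can settle the exponent of $k$.

**Theorem 8.**

*(a) For every $\eta>0$ there are $c,\varepsilon>0$ such that, for infinitely many $k$, some coverage instance with singleton values at most $2/k$ and $\log n\le k^\eta$ satisfies (3) for all $s\le ck$. On every coverage instance with such singleton values, exponentiated gradient ascent reaches $(1-1/e)\mathrm{OPT}-\varepsilon$ in expectation with $O(\log n/\varepsilon^2)$ samples.*

*(b) For every $\delta>0$ there are $K,c>0$ such that, for infinitely many $k$, some submodular instance with $B^2\rho^2\le K$ and $\mathrm{OPT}\ge3/4$ makes GREEDY return value at most $\delta\cdot\mathrm{OPT}$ on every sample of size $s\le ck$. Conversely, if $B^2\rho^2\le K$, then GREEDY reaches $(1-1/e)\mathrm{OPT}-\varepsilon$ in expectation with $O_{K,\varepsilon}(k)$ samples.*

In the setting of (b), boosted gradient ascent [21] needs only $O(K/\varepsilon^2)$ samples.

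**Comparison to the union bound.** Without a gradient bound, Proposition 3 of [12] is tight jointly in $k$, $n$ and $\varepsilon$, in the following range.

**Proposition 9.** *There is an absolute constant $C$ such that, for $1/k\le\varepsilon\le1/400$ and $n\ge k^C$, some coverage instance with $\{0,1\}$-valued samples has the following property. With $s=\lceil k\ln n/(2000\varepsilon^2)\rceil$ and ties broken by a fixed order, GREEDY returns value less than $(1-1/e)\mathrm{OPT}-\varepsilon$ with probability at least $0.9$.*

## 4 Applications

**Influence maximization.** Here $f_G(S)$ is the fraction of nodes reachable from $S$ in a random graph $G$. In Theorem 4 the weights can be taken rational, and all sampled functions have the same total weight $H=\Theta(1)$. Add a pool of $R$ nodes. In the graph for $f_j$, divide the pool among the items in proportion to their weights, and join each element to the nodes of the items it covers.

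A set $S$ of elements then reaches $|S|+Rf_j(S)/H$ nodes, while a pool node reaches only itself. For large $R$, the run of GREEDY is unchanged and $B\rho$ stays bounded. So Theorem 4 holds for influence maximization over general graph distributions. The edges are correlated, and we make no claim about the independent cascade model.

**Facility location.** An item is a customer with utilities in $\{0,1\}$. Proposition 9 therefore applies when each sample is one customer, as in [12]. Theorems 4 and 5 apply when each sample is a weighted population of customers.

## Appendix A. Proof of Lemma 1

Our instances are built from *slots*. A slot $v$ is a group of elements $(v,\sigma)$, one for each symbol $\sigma$. It is *empty* if none of them has been selected. An item *on* a slot is covered by exactly the elements of that slot.

### A.1 Wiring

The following device makes GREEDY record the sample and then encode it. Take $m$ *flag* slots with symbols $0,1$, and some *target* slots $v$, each with an intended symbol $\sigma_z(v)$ for every $z\in\{0,1\}^m$. The *wiring* consists of:

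- for every $z$ and every target $v$, an item of weight $1$ covered by $\{(i,1-z_i):i\in[m]\}\cup\{(v,\sigma_z(v))\}$;
- for every $i$, an item of weight $\theta'\in(0,1/m)$ covered only by $(i,1)$.

A sampled function may also carry *marker* $j$, an item of weight $1$ covered only by $(j,0)$. Given a sample of size $s\le m$, put $z^*_j=0$ if marker $j$ occurs in it, and $z^*_j=1$ otherwise. The sample average of the wiring and markers has two properties.

**(W1)** Suppose all targets are empty and no flag holds two elements. Then in every empty flag $i$, the element $(i,z^*_i)$ has the strictly larger gain. Indeed, the items of the first kind contribute equally to both symbols. Apart from them, $(i,1)$ gains $\theta'$, while $(i,0)$ gains at least $1/m$ if marker $i$ occurs and $0$ otherwise.

**(W2)** Suppose the flags hold exactly $z^*$. Then in every empty target $v$, only $(v,\sigma_{z^*}(v))$ has positive gain, because all items indexed by $z\ne z^*$ are already covered.

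We multiply the wiring and markers by a small $\theta>0$ and add them to the rest of the instance. There are finitely many sets and finitely many samples of size at most $m$. So for small $\theta$, GREEDY always maximizes the gain of the rest, and uses the wiring only to break ties. The contribution of the wiring to any value can be made as small as we wish. It has exponentially many items, which does not matter for counting samples.

### A.2 The instance

Put $\lambda=1/(gN)$. There are $m$ flags, $N$ *guide* slots $v\in[N]$, and $gN$ *main* slots $(a,v)\in[g]\times[N]$. Guides and main slots have alphabet $\Sigma$, and $k$ is the number of slots. A sample is $f_j$ for uniform $j\in[m]$, where $f_j$ is the sum of:

1. $\frac1g\sum_{a\le g}h_j(S^a)$, where $S^a\subseteq[N]\times\Sigma$ is the part of $S$ in the main slots $(a,\cdot)$;
2. an item of weight $5\lambda$ on every flag, and one of weight $2\lambda$ on every guide;
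3. for every main slot $(a,v)$ and every $A\subseteq\Sigma$, an item of weight $(2\lambda/g)2^{-|\Sigma|}$, covered by the symbols in $A$ of guide $v$ and by the symbols outside $A$ of slot $(a,v)$;
4. the wiring with marker $j$, with the guides as targets and $\sigma_z(v)=C_z(v)$.

Singleton values are at most $6\lambda\le12/k$, so (1) gives $B^2\rho^2\le144|\Sigma|$. Taking $S^a=S_{\mathbf 0}$ for all $a$ shows, by (T2) and submodularity, that $\mathrm{OPT}\ge1-1/(4g)\ge3/4$.

Ignoring the wiring, the gains are as follows.

- An element of a flag gains $5\lambda$ if the flag is empty, and $0$ otherwise.
- While all main slots are empty, an element of an empty guide gains $3\lambda$. An element of a nonempty guide always gains at most $\lambda/2$.
- A main element gains at most $\lambda+\lambda/g$.

So GREEDY first fills the flags, and by (W1) it writes $z^*$. It then fills the guides, and by (W2) it writes $C_{z^*}$.

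Suppose that all main elements selected so far agree with their guides. Every sampled $j$ has $z_j^*=0$. By (T2) and submodularity, an unselected main element that agrees with its guide gains at least
$$\lambda\Big(1-\frac1{4g}\Big)+\frac\lambda g=\lambda\Big(1+\frac3{4g}\Big).$$
One that disagrees gains at most $\lambda(1+\frac1{2g})$. By induction, GREEDY ends with $S^a=S_{z^*}$ for all $a$.

By (T1) and (T3), part 1 contributes at most $s/m+1/g\le2/g$ to $f(S)$. Parts 2 to 4 have total weight at most $10/g$. Hence $f(S)\le12/g\le(16/g)\mathrm{OPT}$. ∎

## Appendix B. Proof of Lemma 2

Constants in this section depend on $p$. A function on the cube has *degree at most $d$ modulo $M$* if it agrees modulo $M$ with an integer polynomial of degree at most $d$. Write $p-1=r_1^{b_1}\cdots r_\tau^{b_\tau}$ with distinct primes $r_l$.

**Claim.** *For every $L$ there are $\varphi,\psi:\{0,1\}^{L^\tau}\to\{0,1\}$ with $\varphi(x)\psi(x)=\mathbb I[x=0]$, such that $\varphi$ modulo $p-1$ and $\psi$ modulo $p$ both have degree $O(L^{\tau-1/2})$.*

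The proof iterates the representation of OR from [4]. Boolean functions of low degree modulo two primes at once also appear in [17].

*Proof.* Let $\mathrm{MOD}_R(y)$ indicate that the Hamming weight $|y|$ is divisible by $R$. If $R=r^a$ with $r$ prime, then by Lucas' theorem $\mathrm{MOD}_R$ agrees modulo $r$ with
$$\prod_{0\le i<a}\Big(1-\tbinom{|y|}{r^i}^{r-1}\Big),$$
an integer polynomial in $y$ of degree $R-1$. Raising it to the power $r^{b-1}$ gives agreement modulo $r^b$.

We construct $\varphi_l,\psi_l$ on $L^l$ variables with $\varphi_l\psi_l=\mathbb I[x=0]$. The degree of $\varphi_l$ modulo each of $r_1^{b_1},\dots,r_l^{b_l}$, and that of $\psi_l$ modulo $p$, will be $O(L^{l-1/2})$.

Start with $\varphi_0(x)=1-x$ and $\psi_0=1$. For $l\ge1$, let $R$ and $R'$ be the least powers of $r_l$ and of $p$ that exceed $\sqrt L$. Split $x$ into blocks $x^1,\dots,x^L$ and put
$$\varphi_l(x)=\mathrm{MOD}_R\big((1-\varphi_{l-1}(x^a))_{a}\big),\qquad \psi_l(x)=\mathrm{MOD}_{R'}\big((\mathbb I[x^a\ne0])_{a}\big)\prod_{a}\psi_{l-1}(x^a).$$
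Both equal $1$ at $x=0$. Conversely, suppose both equal $1$. Then every $\psi_{l-1}(x^a)=1$, so $1-\varphi_{l-1}(x^a)=\mathbb I[x^a\neq0]$. The number of nonzero blocks is therefore divisible by $RR'>L$, and $x=0$.

Every Boolean function of one block is an integer polynomial of degree at most $L^{l-1}$. So $\varphi_l$ has degree $O(\sqrt L\cdot L^{l-1})$ modulo $r_l^{b_l}$. Modulo an earlier prime power, the outer function has degree at most $L$ and the inner ones have degree $O(L^{l-3/2})$. Modulo $p$, the degree of $\psi_l$ is $O(\sqrt L\cdot L^{l-1})+L\cdot O(L^{l-3/2})$. This completes the induction. Finally, combine the polynomials for $\varphi_\tau$ coefficientwise by the Chinese remainder theorem. ∎

Let $w=L^\tau$ and $m=2^w$, and identify $[m]$ with $\{0,1\}^w$. Let $d\ge1$ be the degree bound of the claim, and let $h$ be the number of multilinear monomials of degree at most $d$. Let $u_i\in\{0,1\}^h$ list their values at $i$. Complementing variables does not increase degree, so there are $a_j\in\mathbb Z_{p-1}^h$ and $b_j\in\mathbb F_p^h$ with
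$$\langle u_i,a_j\rangle\equiv\varphi(i\oplus j)\pmod{p-1},\qquad\langle u_i,b_j\rangle\equiv\psi(i\oplus j)\pmod p.$$
Let $X=(\mathbb F_p^*)^h\times\mathbb F_p^h$ and write $x^u=\prod_lx_l^{u_l}$. Define
$$c_z(x,y)=\sum_iz_i\,x^{u_i}\langle u_i,y\rangle,\qquad\pi_{j,t}(x,y)=\big((x_lt^{a_{j,l}})_l,\ y+tb_j\big).$$
Then
$$c_z(\pi_{j,t}(x,y))=\sum_iz_i\,x^{u_i}\,t^{\varphi(i\oplus j)}\big(\langle u_i,y\rangle+t\,\psi(i\oplus j)\big).$$
Every term with $i\ne j$ is affine in $t$. The term $i=j$ is $z_jx^{u_j}t^2$ plus a linear term. So we may take $\chi_j(x,y)=x^{u_j}$.

Since $h\ge w$, we have $|X|\ge m$. Also $\log\log|X|=O(d\log w)=O(w^{1-1/(2\tau)}\log w)$, so $\alpha=1/(3\tau)$ works. ∎

## Appendix C. Proof of Theorem 5

Take $p=5$, choose $D$ with $(24/25)^D\le\delta/2$, and use the positions and words in (2). The items of $h_j$ are again the pairs $(\xi,\ell)$, now with equal weights summing to $1$. Item $(\xi,\ell)$ is covered by the elements $\big((t_a,\pi_{j,t_a}\xi_a)_a,\sigma\big)$ such that
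$$\sigma_a\ne\chi_j(\xi_a)t_a^2+\ell_a(t_a)\quad\text{for all }a.$$
Thus $S_z$ covers the item exactly when, for every $a$, the view $c_z(\pi_{j,t}\xi_a)$ differs from $\chi_j(\xi_a)t^2+\ell_a(t)$ at some $t\in\mathbb F_5^*$. If $z_j=0$, this always holds. If $z_j=1$, it fails in each coordinate for exactly one of the $25$ choices of $\ell_a$. So $h_j(S_z)$ equals $1$ or $(24/25)^D$, respectively. Singleton values are at most $|X|^{-D}=4^D/N$.

Add $m$ flags and put $k=m+N$. Form $f_j$ by adding to $h_j$ an item of weight $\theta$ on every slot, and the wiring with marker $j$, the positions as targets and $\sigma_z=C_z$. Draw $j$ uniformly. Then $\mathrm{OPT}\ge1$, and $B\rho$ is bounded by (1).

Fix a sample, and write the relaxation of $\hat f$ as $A(x)+\theta\theta'\sum_ix_{(i,1)}$. Let $x^*$ indicate the flags $z^*$ together with $S_{z^*}$. It covers every item that contributes to $A$, so every maximizer of $A$ saturates all those items. Such a point has mass exactly $1$ in each slot, and has $x_{(j,0)}=1$ for every sampled $j$.

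Among these points, $\sum_ix_{(i,1)}$ is largest exactly when the flags equal $z^*$. The wiring items indexed by $z^*$ then force $x=x^*$. So $x^*$ is the unique lexicographic maximizer of the pair $(A,\sum_ix_{(i,1)})$.

The function $A$ is linear on the cells of a finite polyhedral subdivision. At each vertex where it is not maximal, it falls short by a fixed positive amount. Hence $x^*$ is the unique maximizer of the relaxation for small $\theta'$, and one $\theta'$ serves all samples of size at most $m$. Being integral, $x^*$ is also the unique maximizer of $\hat f$.

For small $\theta$, its true value is at most $s/m+\delta/2+\delta/4$. As in Theorem 4, $s=o(m)$ in the stated range. ∎

## Appendix D. Proof of Lemma 6

We embed the code in the classical tight example for GREEDY [19]. Put
$$k=2qN,\quad\lambda_t=\tfrac1k\big(1-\tfrac1k\big)^{t-1},\quad\kappa=\tfrac1{12qk},\quad\zeta=\tfrac14k\kappa2^{-q}\beta,\quad k_0=\lfloor\zeta k/2\rfloor,\quad\lambda^*=\lambda_{k-k_0}.$$
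The constant $\zeta$ depends only on $q$ and $\beta$, and $k_0\le\beta N/4$. For indices up to $k$,
$$\lambda_t\ge\tfrac1{3k}>\kappa,\qquad\lambda_t-\lambda_{t+N}\ge\tfrac N{3k^2}=2\kappa.\tag{4}$$

**The instance.** There are $q$ *groups* of code slots $(a,y)\in[q]\times[N]$ with alphabet $\Sigma$. Divide the times $1,\dots,k$ into $2q$ blocks of length $N$. Assign the first $m$ times to flags, and assign block $2a$ to the slots of group $a$, for each $a<q$. Assign every remaining time up to $k-k_0$ to a new *filler* slot with one element. Group $q$ is assigned no times.

A sample is a uniform pair $(j,b)\in[m]\times\mathbb F_2$. Its function has the following items.

1. *Clauses*, of total weight $\kappa N$, weighted according to the following distribution. Draw $(y_a,\phi_a)_a$ from $\mathcal D_j$, and a uniform $r\in\mathbb F_2^q$ with $\sum_ar_a\ne b$. The clause is covered by all $(a,y_a,\sigma)$ with $\phi_a(\sigma)\ne r_a$.
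2. On the slot of time $t$, an item of weight $\lambda_t$, reduced by $\kappa2^{-a}$ if the slot is in group $a$.
3. On each slot of group $q$, an item of weight $\lambda^*-\kappa2^{-q}(1+\beta/4)$.

For large $k$ these weigh at most $0.64+1/4+1/96<1$. Add an item covered by no slot to make the total $1$. Split every item into $k+1$ equal pieces, and add $k+1$ *row elements*, the $i$-th of which covers the $i$-th piece of every item. Then $\mathrm{OPT}\ge k/(k+1)$.

Finally add the wiring, with targets $(a,y)$ for $a<q$ and intended symbols $C_z(y)$. Sample $(j,b)$ carries marker $j$ if $b=0$, and no marker otherwise. The bounds on $n$ and on the singleton values are immediate. Gains below ignore the wiring.

**The first $t_1=(2q-2)N$ steps.** We show by induction that step $t\le t_1$ fills the slot of time $t$, with gain $\lambda_t$ under every sampled function.

Let $a<q$. Suppose each slot of the groups before $a$ holds one element, and the later groups are empty. An element of an empty slot of group $a$ then gains exactly $\kappa2^{-a}$ from clauses, since $y_a$ is uniform and $r_1,\dots,r_a$ are independent uniform bits. So the slot of time $t$ offers gain $\lambda_t$. Everything else offers less:

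- A slot with time $t'>t$ offers $\lambda_{t'}$, unless it is a code slot and an earlier group is unfinished. In that case $t'>t+N$, and it offers at most $\lambda_{t'}+\kappa<\lambda_t$ by (4).
- A slot of group $q$ offers at most $\lambda^*+\kappa<\lambda_t$.
- A nonempty slot offers at most $\kappa$.
- A row element offers $(1-\sum_{t'<t}\lambda_{t'})/(k+1)=k\lambda_t/(k+1)$.

By (W1) and (W2), the flags now hold $z^*$ and each group $a<q$ holds $C_{z^*}$.

**The remaining steps.** The empty slots are the remaining fillers and group $q$. No two of them share an item. Under sample $(j,b)$, the element $(q,y,\sigma)$ gains
$$\lambda^*+\kappa2^{-q}\big(A_{j,b}(y,\sigma)-\beta/4\big),\quad\text{where}\quad A_{j,b}(y,\sigma)=\mathbb E\Big[(-1)^{b+\phi_q(\sigma)+\sum_{a<q}\phi_a(C_{z^*}(y_a))}\,\Big|\,y_q=y\Big].$$
Since $A_{j,0}=-A_{j,1}$, its true gain is $\lambda^*-\zeta/k$.

A sampled pair has $b\ne z_j^*$ only if another sampled pair has the same $j$. So the expected fraction of such pairs is at most $s/m$. By Markov's inequality, the fraction is at most $\beta/4$ except with probability $4s/(\beta m)$. Assume this event.

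The average of $A_{j,b}(y,C_{z^*}(y))$ over the sample and over $y$ is then at least $(1-\beta/4)\beta-\beta/4\ge\beta/2$. Since $A_{j,b}\le1$, at least $\beta N/4\ge k_0$ slots of group $q$ offer empirical gain at least $\lambda^*$.

Consequently, for every $t\in(t_1,k]$, at least $t-t_1$ of the slots that were empty after step $t_1$ offer at least $\lambda_t$. By induction, step $t$ gains at least $\lambda_t$, while a row element offers at most $k\lambda_t/(k+1)$ and a nonempty slot at most $\kappa$. So GREEDY only fills empty slots. Summing the largest possible true gains, and allowing $O(1/k)$ for the wiring,
$$f(S)\le\sum_{t\le k-k_0}\lambda_t+k_0\Big(\lambda^*-\frac\zeta k\Big)+O\Big(\frac1k\Big)\le1-\frac1e+\frac{k_0^2}{k^2}-\frac{\zeta k_0}k+O\Big(\frac1k\Big).$$
The right side is $1-1/e-\zeta^2/4+O(1/k)$. With $c=\beta\zeta^2/32$, the excluded event has probability at most $\zeta^2/8$. Thus (3) holds with $\varepsilon=\zeta^2/10$ for large $N$. ∎

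## Appendix E. Proof of Theorem 7

### E.1 Part (a)

By [13] (see [5, Theorem 1.9]), a $q$-LDC has decoders that succeed on codewords with probability at least $1/2+1/q$ and read each position with probability at most $q^2/N$. Pad with uniform queries to exactly $q$ queries $y_1,\dots,y_q$. Then $\Pr[y_a=y]\le(q^2+1)/N$.

Given the queries, the expected sign of the output is a function $\{0,1\}^q\to[-1,1]$ of the answers. Choose a uniform $T\subseteq[q]$, and a bit $b_0$ whose expected sign is the Fourier coefficient of this function at $T$. The guess $b_0+\sum_{a\in T}C_z(y_a)$ has correlation at least $2^{1-q}/q$ with $z_j$.

Use this guess with probability $1/(q^2+1)$. Otherwise guess a uniform bit, and draw the queries so that each $y_a$ is uniform overall. This is a parity decoder with $\beta=2^{1-q}/(q^3+q)$. The code is injective, so $m\le N$. Lemma 6 and (1) finish the proof.

### E.2 Part (b)

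Let $\Delta=\max_{|S|\le k}|\hat f(S)-f(S)|$. By [19], GREEDY returns value at least $(1-1/e)\mathrm{OPT}-2\Delta$. After rescaling $\varepsilon$, it suffices to show $\mathbb E\Delta\le4\varepsilon$.

Let $v_\gamma=(f_\gamma(\{i\}))_i$, so that $\|v_\gamma\|^2\le K/k$. Let $\bar v$ be its mean and $\hat v$ its sample mean. Define
$$W=\{i:\bar v_i>\varepsilon/k\},\qquad W_\gamma=\{i\in W:v_{\gamma,i}\le K/(\varepsilon k)\},\qquad g_\gamma(S)=f_\gamma(S\cap W_\gamma).$$
Then $|W|\le Kk/\varepsilon^2$ and $\sum_{i\in W\setminus W_\gamma}v_{\gamma,i}\le\varepsilon$. Let $g$ and $\hat g$ be the mean and sample mean of $g_\gamma$. For $|S|\le k$, subadditivity gives
$$0\le f(S)-g(S)\le2\varepsilon,\qquad0\le\hat f(S)-\hat g(S)\le2\varepsilon+\sqrt k\,\|\hat v-\bar v\|.$$
Since $\mathbb E\|\hat v-\bar v\|^2\le K/(ks)$, for $s\ge K/\varepsilon^2$ we obtain
$$\mathbb E\Delta\le3\varepsilon+\mathbb E\max_{S\subseteq W,\,|S|\le k}|\hat g(S)-g(S)|.\tag{5}$$
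So far we have not used coverage.

We now apply [5, Theorem 1.4], which after scaling states the following. Consider a distribution over functions on $\{\pm1\}^N$ such that, for each $i$, the Fourier coefficients involving $i$ have absolute sum at most $\sigma/N$. Suppose the average of $s$ samples has expected sup-distance at least $\varepsilon$ from the mean. Then there is a $q$-LDC of length $N$ and message length at least $cs$, where $q$ and $c>0$ depend only on $\sigma$ and $\varepsilon$.

View $g_\gamma$ as a function of $N=\lceil Kk/\varepsilon^2\rceil$ signs. An item contributes $w(u)\big(1-\prod_{i\in P_u\cap W_\gamma}\frac{1+x_i}2\big)$. Hence the coefficients involving $i$ have absolute sum at most $g_\gamma(\{i\})\le K/(\varepsilon k)$, and $\sigma$ is bounded in terms of $K$ and $\varepsilon$. The last term of (5) is therefore below $\varepsilon$ once $cs>M_q(N)$. ∎

## Appendix F. Proof of Theorem 8

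### F.1 Part (a)

We use multiplicity codes [16]. Let $Q=2^a\ge4$ with $2/a<\eta$, and let $m=N=Q^d$. Regard $z$ as a function $\mathbb F_Q^d\to\{0,1\}$, represented by a polynomial $R_z$ of degree at most $d(Q-1)$. The symbol $C_z(y)$ lists the coefficients of degree at most $d$ of $R_z(y+Y)$. Thus $\log_2|\Sigma|\le a4^d=aN^{2/a}$.

To decode $z_j$, draw a uniform $v\in\mathbb F_Q^d$ and query $j+tv$ for all $t\ne0$. Each query is uniform. The symbol at $j+tv$ determines $R_z(j+Tv)$ modulo $(T-t)^{d+1}$, and does so linearly. Since $(Q-1)(d+1)>d(Q-1)$, the Chinese remainder theorem expresses $z_j=R_z(j)$ as a sum of linear functions of the symbols.

Composing with an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that fixes $1$ gives a $(Q-1,1)$-parity decoder. Lemma 6 yields the lower bound, with $\log n\le k^\eta$ for large $d$.

For the upper bound, run exponentiated gradient ascent on the concave function $\mu\mapsto\bar F(k\mu)$ over the probability simplex. The stochastic supergradients have entries in $[0,2]$, so the standard guarantee gives $\mathbb E\bar F(k\mu)\ge\mathrm{OPT}-O(\sqrt{\log n/s})$. Now draw $k$ elements independently from $\mu$. Item $u$ is covered with probability $1-(1-\mu(P_u))^k\ge(1-1/e)\min\{1,k\mu(P_u)\}$.

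### F.2 Part (b)

The upper bound follows from (5), Hoeffding's inequality and a union bound over the $2^{|W|}$ subsets of $W$, because $g_\gamma(S)\le\sqrt K$ for $|S|\le k$.

For the lower bound, Lemma 1 reduces the task to finding a $g$-trap with $m=N$ and $|\Sigma|$ depending only on $g$. We use the matroids of Balcan and Harvey [2], and include the verification.

Let $g$ divide $N$, and put $\nu=1/(4g^2)$ and $|\Sigma|=4^{1/\nu}$. At most $2^N|\Sigma|^{(1-\nu)N}=|\Sigma|^N/2^N$ words agree with a given word in more than $\nu N$ positions. So we can choose $2^N$ words $C_z$, any two of which agree in at most $\nu N$ positions.

Fix $j$. For $J\subseteq\{z:z_j=1\}$, let $A(J)=\bigcup_{z\in J}S_z$ and $b(J)=|A(J)|-|J|(N-N/g)$. For $|J|\le4g$,
$$b(J)\ge\frac{|J|N}g-\binom{|J|}2\nu N\ge\frac{|J|N}{2g}.\tag{6}$$
Call $I$ *independent* if $|I|\le N$ and $|I\cap A(J)|\le b(J)$ whenever $|J|<2g$.

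To check the exchange axiom, let $I,I'$ be independent with $|I|<|I'|$. The slack
$$b(J)-|I\cap A(J)|=|A(J)\setminus I|-|J|(N-N/g)$$
is integer valued and submodular in $J$. Call $J$ *tight* if $|J|<2g$ and its slack is zero. The union of two tight sets has slack at most zero. By (6) and $|I|<N$, that union has size less than $2g$, so it is tight. Let $J$ be the largest tight set. Since $|I'\cap A(J)|\le|I\cap A(J)|$, some element of $I'\setminus I$ lies outside $A(J)$, and it can be added to $I$.

Let $h_j$ be the rank function of this matroid divided by $N$. Then (T1) holds. If $z_j=1$, taking $J=\{z\}$ gives (T3). If $z_j=0$, then $|S_z\cap A(J)|\le|J|\nu N\le b(J)$ for $|J|<2g$, so $S_z$ is independent and (T2) holds. ∎

## Appendix G. Proof of Proposition 9

There are $k$ *good* and $n-k$ *bad* elements. A sample is a single item of weight $1$. It is covered by one uniformly random good element and, independently, by each bad element with probability $p=(1-6\varepsilon)/k$. Then $\mathrm{OPT}=1$. Since $p\le\varepsilon$, any $k$ bad elements have value
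$$1-(1-p)^k\le1-e^{-kp/(1-p)}\le1-e^{-1+5\varepsilon}<1-1/e-\varepsilon.$$
It remains to show that GREEDY selects only bad elements with probability at least $0.9$.

For a set $T$ of fewer than $k$ bad elements, let $u(T)$ count the samples that $T$ leaves uncovered. Its mean is at least $s/4$, so $\Pr[u(T)<s/8]\le e^{-s/32}\le n^{-2k}$.

We use the reverse Chernoff bound of [15]: if $p,\delta\le1/2$ and $\delta^2pu\ge3$, then
$$\Pr[\mathrm{Bin}(u,p)\ge(1+\delta)pu]\ge e^{-9\delta^2pu}.$$
Condition on the samples left uncovered by $T$, with $u=u(T)\ge s/8$, and take $\delta=8\varepsilon$. For large $n$, each other bad element independently covers at least $(1+\varepsilon)u/k$ of these samples with probability at least $n^{-1/2}$. Take a union bound over the at most $n^k$ sets $T$. Except with probability
$$n^{-k}+n^ke^{-(n-2k)/\sqrt n},$$
every $T$ has $u(T)\ge s/8$ and admits such an element.

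Now run GREEDY restricted to the bad elements. This run is independent of which good element covers each sample. At a step with $u\ge s/8$, a given good element covers at least $(1+\varepsilon)u/k$ uncovered samples with probability at most $e^{-\varepsilon^2u/(3k)}\le n^{-1/48000}$. There are $k^2$ pairs of a step and a good element.

For $n\ge k^C$ with $C$ large, all these failure probabilities sum to less than $0.1$. Outside these events, the unrestricted run coincides with the restricted one. ∎
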